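# Exact Limits of Learning from Split Features under Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two machines hold different features of the same $n$ samples and may exchange $R$ bits per sample. How accurately can one of them learn a parameter of the joint distribution? We give a single-letter answer for every rate and every number of rounds. It follows from the exact rate-distortion function for computing a sum $\sum_i s(X_i,Y_i)$ of dependent data. For Gaussian features with correlation $\rho$ we evaluate the answer in closed form. The inner product can be computed with squared error $(1-\rho^2)^2/(4^R+\rho^2)$ per sample, and the largest fraction of the Fisher information that can be retained is $(4^R-1)/(4^R+\rho^2)$. Interaction improves neither value. With $k$ bits and unlimited Gaussian or binary samples, the local minimax risk for the correlation is asymptotically $(1-\rho^2)^2/(2k\ln 2)$. This closes a gap of $(1+|\rho|)^2$ left by Hadar, Liu, Polyanskiy and Shayevitz.

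## 1 Introduction

The attributes of a data point are often recorded in different places. Two sensors watch the same event, or two institutions keep records on the same people. Each site can learn its own marginal distribution, but learning how the attributes depend on each other requires communication. This paper determines how much statistical accuracy a given amount of communication buys.

In information theory, the question goes back to Zhang and Berger [1]. Ahlswede and Burnashev [2] treated the case in which the estimator sees one of the two sequences. They expressed the optimal accuracy as a limit of optimizations over blocks of growing length. Han and Amari [3] built estimators from binned descriptions and marginal statistics, and their survey [4] leaves a matching single-letter converse open. For the companion testing problem, tight converses are known against independence [5] and against conditional independence [6].

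In learning theory, the basic example is the estimation of a correlation from $k$ bits and unlimited samples [7]. Hadar, Liu, Polyanskiy and Shayevitz [8] found the global minimax risk over interactive protocols. For the risk near a given $\rho$, their lower and upper bounds are asymptotically
$$\frac{(1-|\rho|)^2}{2k\ln2}\qquad\text{and}\qquad\frac{(1-\rho^2)^2}{2k\ln2}.$$
These agree only at independence.

Compression for inner products has also been studied. Tavassolipour, Motahari and Manzuri Shalmani [9] quantize one Gaussian factor by reverse water-filling on the product of the two covariance matrices. Ordentlich and Polyanskiy [10] solve the problem in which both isotropic factors are compressed. Both lower bounds assume independent factors.

We prove a tight converse for dependent data. To our knowledge, it gives the first general single-letter solution of the local estimation problem with side information, even for one message. We do not treat the variant in which both machines report to a third party.

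The converse uses the auxiliary variables of interactive source coding [11], [12], together with a residual known from estimation with given marginals [13]. The new observation is that, with these auxiliary variables, the residuals of different samples are mutually orthogonal. They are also orthogonal to everything that either machine can compute. The coding scheme follows the idea of [3]. The Gaussian evaluation adapts the rotation method of Geng and Nair [14].

Section 2 recalls some facts on Fisher information, and Section 3 states the problem. Section 4 finds the rate-distortion function and evaluates it for Gaussian and binary data. Section 5 applies it to parameter learning. Section 6 gives numerical values.

## 2 Scores and Fisher Information

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. from $P_\theta$, where $\theta$ is real. Suppose the model is differentiable in quadratic mean, with score $s$ and Fisher information $J=\mathbb E s^2$. Put $S_n=\sum_i s(X_i,Y_i)$.

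The score of a possibly randomized statistic $Z$ is $\mathbb E[S_n\mid Z]$ [15]. Its Fisher information is therefore
$$J_Z(\theta)=nJ-\mathbb E\big(S_n-\mathbb E[S_n\mid Z]\big)^2.\tag{1}$$
Preserving Fisher information is thus the same task as approximating a sum in mean square.

We call a model *smooth* if it is the Gaussian correlation model, or if it has finite alphabets and a positive, continuously differentiable mass function. In a smooth model, the van Trees inequality [16] with a squared-cosine prior gives, for every estimator based on $Z$,
$$\sup_{|\theta-\theta_0|\le\delta}\mathbb E_\theta(\hat\theta-\theta)^2\ \ge\ \Big(\sup_{|\theta-\theta_0|\le\delta}J_Z(\theta)+\frac{\pi^2}{\delta^2}\Big)^{-1}.\tag{2}$$

## 3 Problem Definition

Let $(X,Y)\sim P$ take values in standard Borel spaces, with $I(X;Y)<\infty$. Let $s$ be any function in $L^2(P)$. Alice holds $X^n$ and Bob holds $Y^n$, where the pairs are i.i.d. from $P$. Information is measured in bits.

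In a *protocol with $t$ rounds and $k$ bits*, the machines share a seed $\omega$ that is independent of the data and includes any private coins. They alternately send $t$ messages, the last one from Alice. Each message may be empty, and is a function of the seed, the sender's data and the earlier messages. For each seed, the transcript $M$ takes at most $2^k$ values. Bob then computes an estimate $\hat S$ of $S_n=\sum_i s(X_i,Y_i)$ from his *view* $(Y^n,M,\omega)$.

**Definition 1.** A pair $(R,D)$ is *achievable in $t$ rounds* if some sequence of such protocols has $k\le nR$ and $\limsup_n \frac1n\mathbb E(S_n-\hat S)^2\le D$.

We describe the achievable pairs in terms of a single sample.

**Definition 2.** A *$t$-round test channel* is a random variable $U=(U^{(1)},\dots,U^{(t)})$ with standard Borel components such that

- $U^{(r)}-(X,U^{(<r)})-Y$ is a Markov chain when $t-r$ is even;
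- $U^{(r)}-(Y,U^{(<r)})-X$ is a Markov chain when $t-r$ is odd.

Its *cost* and *residual variance* are
$$C(U)=I(U;X\mid Y)+I(U;Y\mid X),$$
$$V(U)=\inf_{a,b}\ \mathbb E\big(s(X,Y)-a(U,X)-b(U,Y)\big)^2,$$
where $a$ and $b$ are square integrable. We set
$$D_t(R)=\inf\{V(U):C(U)\le R\}.\tag{3}$$

An independent selector, included in $U^{(1)}$, can choose between two test channels. This averages both $C$ and $V$. Hence $D_t$ is convex and nonincreasing, and so it is continuous for $R>0$.

By the chain rule, $C(U)=\sum_r c_r$. Here $c_r=I(U^{(r)};X\mid Y,U^{(<r)})$ in Alice's rounds, and $X$ and $Y$ are exchanged in Bob's rounds. Since $I(U;X)\le I(X;Y)+I(U;X\mid Y)$, we also have
$$I(U;X,Y)\le C(U)+I(X;Y).\tag{4}$$

If the cost is finite, (4) shows that the kernel of each round has a density with respect to the law of $U^{(r)}$ given $U^{(<r)}$. Multiplying these densities shows that the posterior law $\mu_U$ of $(X,Y)$ satisfies
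$$\frac{d\mu_U}{dP}(x,y)=f_U(x)\,g_U(y)\tag{5}$$
for some nonnegative functions $f_U$ and $g_U$.

## 4 Distributed Computation of Sums

We first show that (3) is the optimal distortion for every source. We then solve the optimization for Gaussian and binary inner products.

### 4.1 General Sources

The following lemma splits a test channel for many samples into test channels for single samples.

**Lemma 1.** *Let $(X_i,Y_i)$, $i\le n$, be independent pairs, and let $s_i=s_i(X_i,Y_i)$ be square integrable. Let $W$ be a $t$-round test channel for $(X^n,Y^n)$, with target $S=\sum_i s_i$. Then*
$$U_i=(W,X_{<i},Y_{>i})$$
*is a $t$-round test channel for $(X_i,Y_i)$. With target $s_i$ for $U_i$,*
$$\sum_i C(U_i)=C(W),\qquad \sum_i V(U_i)\le V(W).$$

*Proof.* Fix $0\le i\le n$ and condition on $(X_{\le i},Y_{>i})$. The remaining data $X_{>i}$ and $Y_{\le i}$ are then independent. Each component of $W$ is generated from one of them and the earlier components, so revealing it preserves their independence. Using this at $i$ and at $i-1$ gives
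$$Y_i\perp X_{>i}\mid (U_i,X_i),\qquad X_i\perp Y_{<i}\mid (U_i,Y_i).\tag{6}$$

The same relations hold with $W$ replaced by $W^{(<r)}$. Thus, given $X_i$ and $(W^{(<r)},X_{<i},Y_{>i})$, a message from Alice in round $r$ is independent of $Y_i$. The symmetric statement holds for Bob. The variable $(X_{<i},Y_{>i})$ is independent of $(X_i,Y_i)$, so we may attach it to the first message. This makes $U_i$ a test channel.

The chain rule, the independence of the pairs, and (6) give
$$I(W;X^n\mid Y^n)=\sum_i I(U_i,Y_{<i};X_i\mid Y_i)=\sum_i I(U_i;X_i\mid Y_i).$$
Expanding in the reverse order gives $I(W;Y^n\mid X^n)=\sum_i I(U_i;Y_i\mid X_i)$. This proves the identity for the costs.

Project $s_i$ orthogonally onto the closure of the space of sums $a(U_i,X_i)+b(U_i,Y_i)$, and let $T_i$ be the residual. It is a function of $(U_i,X_i,Y_i)$, and
$$\mathbb E[T_is_i]=\mathbb ET_i^2=V(U_i).$$
It has mean zero given $(U_i,X_i)$ and also given $(U_i,Y_i)$. By (6), we can enlarge both conditionings:
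$$\mathbb E[T_i\mid W,X^n,Y_{>i}]=0,\qquad \mathbb E[T_i\mid W,X_{<i},Y^n]=0.\tag{7}$$

By the first identity, $T_i$ is orthogonal to every $a(W,X^n)$, and to $s_j$ and $T_j$ for $j>i$. By the second, it is orthogonal to every $b(W,Y^n)$, and to $s_j$ for $j<i$. So $T=\sum_iT_i$ satisfies
$$\mathbb E\big[T\,\big(S-a(W,X^n)-b(W,Y^n)\big)\big]=\mathbb ET^2=\sum_iV(U_i).$$
The Cauchy–Schwarz inequality gives $\mathbb E(S-a-b)^2\ge\sum_iV(U_i)$. ∎

The coding scheme uses the Poisson matching lemma of Li and Anantharam [17], which we recall. Take a Poisson process of points $(z,\tau)$ whose intensity is $\nu$ times Lebesgue measure on $\mathbb R_+$. For a probability measure $Q\ll\nu$, let $Z_Q$ be the $z$-coordinate of the point that minimizes $\tau/\frac{dQ}{d\nu}(z)$. Then $Z_Q\sim Q$. Moreover, for every probability measure $Q'\ll\nu$,
$$\mathbb P(Z_{Q'}\ne Z_Q\mid Z_Q)\le \frac{dQ/d\nu}{dQ'/d\nu}(Z_Q).\tag{8}$$

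**Theorem 1.** *Every protocol with $t$ rounds and $k$ bits satisfies*
$$\mathbb E(S_n-\hat S)^2\ge nD_t(k/n).$$
*Conversely, $(R,D_t(R))$ is achievable in $t$ rounds for every $R>0$.*

*Proof.* The variable $W=(\omega,M)$ is a test channel for $(X^n,Y^n)$. Each round costs at most the conditional entropy of its message, so $C(W)\le H(M\mid\omega)\le k$. Bob's error is at least $V(W)$. Lemma 1 and convexity give
$$V(W)\ge\sum_iD_t(C(U_i))\ge nD_t(k/n).$$

For achievability, fix $\varepsilon>0$. By continuity of $D_t$, choose $U,a,b$ with $C(U)<R$ and $\mathbb E(s-a-b)^2\le D_t(R)+\varepsilon$. After shifting $a$, we may assume $\mathbb E(s-a-b)=0$. Choose $\eta>0$ with $C(U)+t\eta<R$. The machines generate $n$ copies of $U$, one round at a time.

**Encoding.** In round $r$, let $\nu$ be the law of the new block of $n$ symbols given the earlier blocks. Let $Q$ be its law when the sender's data are also given, and let $Q'$ be its law when the receiver's data are given instead. By (4), both are almost surely absolutely continuous with respect to $\nu$.

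Put $N=\lceil2^{n(c_r+\eta)}\rceil$. Fresh shared randomness generates a Poisson process with base measure $\nu\times\mathrm{Unif}[N]$. The sender selects a block and a label $m$ using $Q\times\mathrm{Unif}[N]$, and transmits $m$.

**Decoding.** The receiver selects a point using $Q'\times\delta_m$.

Consider the ideal run, in which both machines always continue with the sender's block. It produces exactly i.i.d. copies $(X_i,Y_i,\tilde U_i)$ of $(X,Y,U)$. By (8), applied for each value of $m$, the receiver selects a different block in round $r$ with probability at most
$$\mathbb E\min\Big\{1,\frac1N\frac{dQ}{dQ'}\Big\}.$$
Here $\log_2(dQ/dQ')$ is a sum of $n$ i.i.d. terms with mean $c_r$, so the bound tends to zero. The actual and ideal runs therefore agree with probability tending to one.

To her last message Alice appends $\sum_ia(\tilde U_i,X_i)$, rounded to an integer in $[-n^2,n^2]$. This takes $O(\log n)$ bits, so the total is at most $nR$ for large $n$. Bob adds $\sum_ib(\tilde U_i,Y_i)$ and obtains $\tilde S$. With probability $1-o(1)$,
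$$\Big|\tilde S-\sum_i\big(a(\tilde U_i,X_i)+b(\tilde U_i,Y_i)\big)\Big|\le1.\tag{9}$$

Let $\kappa$ clip its argument to $\mathbb ES_n\pm L\sqrt n$, and let Bob output $\kappa(\tilde S)$. Since $\kappa$ is 1-Lipschitz and has range of length $2L\sqrt n$,
$$\|S_n-\kappa(\tilde S)\|_2\le\|S_n-\kappa(S_n)\|_2+\sqrt{n(D_t(R)+\varepsilon)}+o(\sqrt n).$$
The variables $(S_n-\mathbb ES_n)^2/n$ are uniformly integrable, by the central limit theorem and their constant mean. The first term is therefore at most $\varepsilon\sqrt n$ for large $L$. A diagonal argument in $\varepsilon$ completes the proof. ∎

Theorem 1 shows that a positive rate is needed only for the part of $s$ that cannot be split between the machines. Any sum that Alice can compute alone reaches Bob at negligible cost.

### 4.2 Gaussian Inner Products

Let $X$ and $Y$ be standard jointly normal variables with correlation $\rho\in(-1,1)$, and let $s=xy$. Changing the sign of $Y$ if necessary, we assume $\rho\ge0$. Put
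$$p_0=\frac1{1-\rho^2},\qquad\beta=\frac{\rho}{1-\rho^2}.$$

Call a density *rectangular* if it is proportional to $f(x)g(y)e^{\beta xy}$. By (5), the posteriors of a test channel of finite cost are rectangular. For a law $\mu$, write
$$V(\mu)=\inf_{a,b}\mathbb E_\mu\big(XY-a(X)-b(Y)\big)^2.$$

Suppose $\mu$ is a centered Gaussian density with precision matrix $\begin{pmatrix}p&-\beta\\-\beta&q\end{pmatrix}$. Then
$$T=\frac{\partial_x\partial_y\mu}{\mu}=(pq+\beta^2)xy-\beta px^2-\beta qy^2+\beta$$
has mean zero given either coordinate, and $\mathbb E_\mu[TXY]=1$. Thus $T/(pq+\beta^2)$ is the residual of $xy$, and
$$\mathbb E_\mu T^2=pq+\beta^2,\qquad V(\mu)=\frac1{pq+\beta^2}.\tag{10}$$
Translating $\mu$ changes neither value.

The next lemma shows that nearly constant conditional variances are enough for (10) to hold as an approximate lower bound.

**Lemma 2.** *Let $\beta>0$ and $p,q\in[p_0,\infty)$. Let $\mu_j$ be rectangular densities with $\sup_j\mathrm{KL}(\mu_j\|P)<\infty$ and*
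$$\mathbb E_{\mu_j}\Big|\mathrm{Var}_{\mu_j}(X\mid Y)-\frac1p\Big|+\mathbb E_{\mu_j}\Big|\mathrm{Var}_{\mu_j}(Y\mid X)-\frac1q\Big|\longrightarrow0.\tag{11}$$
*Then $\liminf_jV(\mu_j)\ge1/(pq+\beta^2)$.*

*Proof.* We pass to subsequences freely. The divergence bound gives bounded second moments, so $\mu_j\to\mu$ weakly. By lower semicontinuity, $\mathrm{KL}(\mu\|P)<\infty$. Hence $\mu$ has a density.

*Step 1: the limit is Gaussian.* Write $\mu_j=\gamma_jf_j(x)g_j(y)e^{\beta xy}$ with constants $\gamma_j$, and define
$$\Lambda_j(y)=\ln\int f_j(x)e^{\beta xy}\,dx.$$
This function is convex, and it is finite for $\mu_j$-almost every $y$. In the interior of its domain,
$$\Lambda_j'(y)=\beta\,\mathbb E_{\mu_j}[X\mid Y=y],\qquad\Lambda_j''(y)=\beta^2\,\mathrm{Var}_{\mu_j}(X\mid Y=y).$$

Let $\mathcal I$ be the interior of the convex hull of the support of $Y$ under $\mu$, and take a compact interval $K\subset\mathcal I$. For large $j$, the law of $Y$ under $\mu_j$ puts mass bounded away from zero on each side of $K$. Since $\Lambda_j'$ is monotone and bounded in $L^1(\mu_j)$, it is bounded on $K$ uniformly in large $j$.

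Fix $y_0\in\mathcal I$ and rescale $f_j$ so that $\Lambda_j(y_0)=0$. The probability measures $f_j(x)e^{\beta xy_0}dx$ then have moment generating functions that are locally uniformly bounded on $\beta(\mathcal I-y_0)$. Along a subsequence, these measures converge weakly. The functions $\Lambda_j$ converge with their derivatives, locally uniformly on $\mathcal I$, to the corresponding function $\Lambda$ of the limit measure.

By (11), $\Lambda''(Y)=\beta^2/p$ almost surely under $\mu$. This is an identity on a set of positive Lebesgue measure. Since $\Lambda$ is real analytic, it holds throughout $\mathcal I$. The limit measure is therefore Gaussian with variance $1/p$.

It follows that $f_j(x)dx\to f(x)dx$ against compactly supported continuous functions, where $\ln f(x)+px^2/2$ is affine. In the same way, after rescaling, $g_j(y)dy\to g(y)dy$, where $\ln g(y)+qy^2/2$ is affine. Testing against a compactly supported function shows that $\gamma_j$ has a finite positive limit. Thus $\mu\propto f(x)g(y)e^{\beta xy}$, which is a Gaussian law with the precision matrix used in (10).

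*Step 2: the residual variance does not drop in the limit.* For $\zeta\in C_c^\infty(\mathbb R^2)$, put
$$T_\zeta=\frac{\partial_x\partial_y(\zeta\mu)}{\mu},\qquad\psi=T_\zeta\,e^{\beta xy}.$$
Then $\int\psi f\,dx=0$ for every $y$, and $\int\psi g\,dy=0$ for every $x$.

Fix a nonzero, nonnegative $\chi\in C_c(\mathbb R)$ and define
$$(A_j\psi)(x,y)=\psi(x,y)-\chi(x)\,\frac{\int\psi(x',y)f_j(x')\,dx'}{\int\chi f_j}.$$
Define $B_j$ in the same way in the variable $y$, using $g_j$. These operators commute. Hence $\psi_j=A_jB_j\psi$ integrates to zero against $f_j$ in $x$ and against $g_j$ in $y$. The $\psi_j$ have a common compact support. By Step 1 and the uniform continuity of $\psi$, they converge uniformly to $\psi$.

Under $\mu_j$, the function $T_j=\psi_je^{-\beta xy}$ is orthogonal to every $a(X)+b(Y)$. By Cauchy–Schwarz and then integration by parts,
$$V(\mu_j)\ge\frac{(\mathbb E_{\mu_j}[T_jXY])^2}{\mathbb E_{\mu_j}T_j^2}\longrightarrow\frac{(\mathbb E_\mu[T_\zeta XY])^2}{\mathbb E_\mu T_\zeta^2}=\frac{(\mathbb E_\mu\zeta)^2}{\mathbb E_\mu T_\zeta^2}.$$
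Take $\zeta=\zeta_0(\cdot/L)$, where $\zeta_0=1$ near the origin, and let $L\to\infty$. By dominated convergence and (10), the last ratio tends to $1/(pq+\beta^2)$. ∎

**Theorem 2.** *For the Gaussian pair and $s=xy$, every $t\ge1$ and every $R\ge0$ satisfy*
$$D_t(R)=\frac{(1-\rho^2)^2}{4^R+\rho^2}.\tag{12}$$

*Proof.* Denote the right side by $d(R)$.

*Upper bound.* Let $U$ be $X$ plus independent Gaussian noise, or a constant if $R=0$. Choose the noise level so that the posterior precisions are $p=4^Rp_0$ and $q=p_0$. The cost is $\frac12\log_2(p/p_0)=R$, and (10) gives $V(U)=d(R)$.

*Lower bound.* For a test channel of finite cost, consider the random variables
$$\sigma=\mathrm{Var}(X\mid Y,U),\qquad\tau=\mathrm{Var}(Y\mid X,U).$$

If $\rho=0$, the posteriors are product measures and $V(U)\ge\mathbb E[\sigma\tau]$. The Gaussian maximum entropy bound and Jensen's inequality give
$$C(U)\ge-\tfrac12\mathbb E\log_2(\sigma\tau)\ge-\tfrac12\log_2V(U),$$
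which is the claim.

Now let $\rho>0$. The function $d$ is convex and strictly decreasing on $[0,\infty)$. It therefore suffices to prove, for each $\lambda>0$, that
$$G:=\inf_U\big[V(U)+\lambda C(U)\big]\ \ge\ \inf_{R\ge0}\big[d(R)+\lambda R\big].\tag{13}$$

Put $m(U)=\mathbb E\sigma+\mathbb E\tau\le2$. For $\delta>0$, let $G_\delta$ be the infimum of $V+\lambda C+\delta m$, and choose $U$ within $\delta^2$ of it. Take two independent copies $(X_l,Y_l,U_l)$, $l=1,2$, with conditional variances $\sigma_l,\tau_l$. Set
$$W=(U_1,U_2),\qquad X_\pm=\frac{X_1\pm X_2}{\sqrt2},\qquad Y_\pm=\frac{Y_1\pm Y_2}{\sqrt2}.$$

The pairs $(X_+,Y_+)$ and $(X_-,Y_-)$ are independent with law $P$, and
$$X_+Y_++X_-Y_-=X_1Y_1+X_2Y_2.$$
Also $C(W)=2C(U)$ and $V(W)\le2V(U)$. Lemma 1, applied to the rotated pairs, gives test channels $U_+=(W,Y_-)$ and $U_-=(W,X_+)$ with
$$C(U_+)+C(U_-)=2C(U),\qquad V(U_+)+V(U_-)\le2V(U).\tag{14}$$

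We next compute the change in $m$. Given $(W,Y_+,Y_-)$, the variables $X_\pm$ have common variance $(\sigma_1+\sigma_2)/2$ and covariance $(\sigma_1-\sigma_2)/2$. In particular,
$$\mathbb E\,\mathrm{Var}(X_+\mid Y_+,U_+)=\mathbb E\sigma.$$
By (6), adding $Y_+$ to the conditioning does not change $\mathrm{Var}(X_-\mid Y_-,U_-)$. Linear regression of $X_-$ on $X_+$ therefore gives
$$\mathbb E\,\mathrm{Var}(X_-\mid Y_-,U_-)\le\mathbb E\sigma-\mathbb E\frac{(\sigma_1-\sigma_2)^2}{2(\sigma_1+\sigma_2)}.$$
The same argument applies to $Y$, with $+$ and $-$ exchanged. Thus $m(U_+)+m(U_-)\le2m(U)-\Delta$, where
$$\Delta=\mathbb E\frac{(\sigma_1-\sigma_2)^2}{2(\sigma_1+\sigma_2)}+\mathbb E\frac{(\tau_1-\tau_2)^2}{2(\tau_1+\tau_2)}.$$

Together with (14), this yields $2G_\delta\le2(G_\delta+\delta^2)-\delta\Delta$. So $\Delta\le2\delta$, and Cauchy–Schwarz gives
$$\mathbb E|\sigma-\mathbb E\sigma|\le\mathbb E|\sigma_1-\sigma_2|\le\sqrt{8\delta}.\tag{15}$$
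The same bound holds for $\tau$.

Let $\delta\to0$. For the chosen channels, $V(U)+\lambda C(U)\to G$, so their costs are bounded. The maximum entropy bound gives
$$C(U)\ge\frac12\log_2\frac{1}{p_0^2\,\mathbb E\sigma\,\mathbb E\tau},$$
and both $\mathbb E\sigma$ and $\mathbb E\tau$ are at most $1/p_0$. Along a subsequence, therefore, $\mathbb E\sigma\to1/p$ and $\mathbb E\tau\to1/q$ with $p,q\in[p_0,\infty)$, and
$$\liminf C(U)\ge R_*:=\tfrac12\log_2(pq/p_0^2)\ge0.$$
Note that $d(R_*)=1/(pq+\beta^2)$.

Fix $L,\varepsilon>0$. By Lemma 2, there is $\eta>0$ with the following property. If a rectangular $\mu$ has $\mathrm{KL}(\mu\|P)\le L$, and its value of the expression in (11) is at most $\eta$, then $V(\mu)\ge d(R_*)-\varepsilon$.

By (4), $\mathbb E\,\mathrm{KL}(\mu_U\|P)$ is bounded. By (15), the mean over $U$ of the expression in (11) tends to zero. Markov's inequality shows that $\mu_U$ meets both conditions with probability at least $1-O(1/L)-o(1)$.

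For any $a$ and $b$, the squared error conditional on $U$ is at least $V(\mu_U)$. Letting $L\to\infty$ and $\varepsilon\to0$ gives $\liminf V(U)\ge d(R_*)$. Hence $G\ge d(R_*)+\lambda R_*$, which proves (13). ∎

The result extends to vectors with independent coordinate pairs.

**Corollary 1.** *Let each sample consist of independent standard Gaussian pairs $(X_{(j)},Y_{(j)})$ with correlations $\rho_j$, and let $s=\sum_jw_jx_{(j)}y_{(j)}$. For every $t$,*
$$D_t(R)=\min_{R_j\ge0,\ \sum_jR_j\le R}\ \sum_j\frac{w_j^2(1-\rho_j^2)^2}{4^{R_j}+\rho_j^2}.$$

*Proof.* For the lower bound, apply Lemma 1 across coordinates and then Theorem 2. For the upper bound, use independent Gaussian test channels. ∎

For independent vectors with covariances $Q_x$ and $Q_y$, the change of coordinates in [9] brings the inner product to this form. Then $\rho_j=0$ and the $w_j^2$ are the eigenvalues of $Q_xQ_y$, so the formula reduces to the reverse water-filling curve of [9].

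### 4.3 Binary Inner Products

Let $P(x,y)=(1+\rho xy)/4$ on $\{\pm1\}^2$, with $|\rho|<1$, and let $s=xy$.

**Theorem 3.** *For every $t$ and $R$,*
$$D_t(R)\ge1-\rho^2-2R\ln2.\tag{16}$$
*For $R\le H(X\mid Y)$, we have $D_1(R)=(1-\rho^2)(1-u)$, where $u\in[0,1]$ solves*
$$\sum_{j\ge1}\frac{(1-\rho^{2j})\,u^j}{2j(2j-1)}=R\ln2.\tag{17}$$
*In particular, one message attains the slope in (16) as $R\to0$.*

*Proof.* We may assume $\rho\ge0$. By (5), every posterior has the form
$$\mu(x,y)=\frac{(1+m_1x)(1+m_2y)(1+\rho xy)}{4(1+z)},\qquad z=\rho m_1m_2,\quad|m_l|\le1.$$

When $\mu>0$, the orthogonal complement of the sums $a(x)+b(y)$ is spanned by $xy/\mu(x,y)$. Hence
$$V(\mu)=\frac{16}{\sum_{x,y}1/\mu(x,y)}=\frac{(1-\rho^2)(1-m_1^2)(1-m_2^2)}{1-z^2}.\tag{18}$$
The last expression also holds when some $|m_l|=1$, since then $V(\mu)=0$.

The cost in nats is $\mathbb E\,c(\mu_U)$. Here $c(\mu)$ is the sum of the conditional divergences of $\mu_{X|Y}$ from $P_{X|Y}$ and of $\mu_{Y|X}$ from $P_{Y|X}$. With $\varphi(v)=(1+v)\ln(1+v)$, the first divergence equals
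$$\frac1{1+z}\,\mathbb E_P\big[(1+m_2Y)\big(\varphi(m_1X)-\varphi(\rho m_1Y)\big)\big].$$
Expanding $\varphi(v)=v+\sum_{l\ge2}\frac{(-v)^l}{l(l-1)}$ and adding the symmetric term gives
$$2(1+z)\,c(\mu)=\sum_{j\ge1}\frac{1-\rho^{2j}}j\,(m_1^{2j}+m_2^{2j})\Big(\frac1{2j-1}-\frac z{2j+1}\Big).\tag{19}$$

Suppose $\rho>0$ and put $v_l=\sqrt\rho\,m_l$, so that $z=v_1v_2$. The last factor in (19) is positive. The AM–GM inequality gives $(1-\rho^{2j})/j\ge(1-\rho^2)\rho^{j-1}$. Summing the resulting series,
$$\begin{aligned}\frac{2\rho(1+z)}{1-\rho^2}\,c(\mu)&\ge(v_1-v_2)(\operatorname{artanh}v_1-\operatorname{artanh}v_2)+2z\\&=(v_1-v_2)\operatorname{artanh}\frac{v_1-v_2}{1-z}+2z\\&\ge\frac{v_1^2+v_2^2-2z^2}{1-z}\\&\ge\rho\,\frac{m_1^2+m_2^2-(1+\rho^2)m_1^2m_2^2}{1-z}.\end{aligned}$$
The last two steps use $v\operatorname{artanh}v\ge v^2$ and $2\rho\le1+\rho^2$.

By (18), this says that $2c(\mu)\ge1-\rho^2-V(\mu)$. The inequality extends to $\rho=0$ by continuity. Averaging over $U$ proves (16).

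For one message, $m_2=0$. Then $V(U)=(1-\rho^2)(1-\mathbb Em_1^2)$, and $c(\mu)$ is the left side of (17) at $u=m_1^2$. That series is increasing and convex in $u$. By Jensen's inequality, a constant $m_1^2$ is optimal, and a binary symmetric test channel realizes it. ∎

## 5 Distributed Learning of Parameters

We return to a model $P_\theta$ and let $s$ be its score. Define
$$F_t(R;\theta)=J(\theta)-D_t(R),$$
where $D_t$ is computed under $P_\theta$. We consider first a fixed rate per sample, and then a fixed bit budget with unlimited samples.

### 5.1 Fixed-Rate Model

Let $\mathcal R_n(c)$ be the infimum of
$$\sup_{|\theta-\theta_0|\le c/\sqrt n}n\,\mathbb E_\theta(\hat\theta-\theta)^2$$
over protocols with $t$ rounds and at most $nR$ bits, and over estimators based on Bob's view. The protocol may depend on the center $\theta_0$ but not on $\theta$.

**Theorem 4.** *Let $R>0$.*

*(a) Suppose the model is differentiable in quadratic mean at $\theta$ and $I(X;Y)<\infty$. With $t$ rounds and at most $nR$ bits, the Fisher information of Bob's view is at most $nF_t(R;\theta)$. Some protocols attain $nF_t(R;\theta)-o(n)$.*

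*(b) If the model is smooth and $F_t(R;\theta_0)>0$, then*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\mathcal R_n(c)=\lim_{c\to\infty}\limsup_{n\to\infty}\mathcal R_n(c)=\frac1{F_t(R;\theta_0)}.$$

*(c) In the Gaussian correlation model, for every $t$,*
$$F_t(R;\rho)=\frac{1+\rho^2}{(1-\rho^2)^2}\cdot\frac{4^R-1}{4^R+\rho^2}.\tag{20}$$

*Proof.* Part (a) is Theorem 1 combined with (1).

For (c), the centralized information is $J=(1+\rho^2)/(1-\rho^2)^2$, which also equals $d\beta/d\rho$. The score is therefore $Jxy$ plus a function of $x$ plus a function of $y$. The last two terms do not affect $V$. Theorem 2 gives $F_t=J-J^2d(R)$, which is (20).

For the lower bound in (b), we check that $F_t(R;\theta)$ is continuous in $\theta$. In the Gaussian model this follows from (20).

In a finite model, fix the kernels of a test channel and let $\theta\to\theta_0$. Then $P_\theta/P_{\theta_0}\to1$ uniformly, and the score converges uniformly. For a fixed target, each of $V(U)$, $H(X\mid Y,U)$ and $H(Y\mid X,U)$ is an infimum of expectations of nonnegative losses. Each therefore changes by a factor $1+o(1)$, uniformly over test channels. Also, $\sqrt{V(U)}$ is 1-Lipschitz in the target. Thus $V(U)$ and $C(U)$ are continuous in $\theta$, uniformly over test channels. Continuity of $F_t$ in $\theta$ now follows from continuity of $D_t$ in $R$.

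Part (a) and (2), with $\delta=c/\sqrt n$, give
$$\liminf_n\mathcal R_n(c)\ge\big(F_t(R;\theta_0)+\pi^2/c^2\big)^{-1}.$$

For the upper bound, run the scheme of Theorem 1 for $P_{\theta_0}$ with $\varepsilon<F_t(R;\theta_0)$, and put $g=a+b$. Then $\mathbb Eg=0$ and
$$\frac{(\mathbb E[gs])^2}{\mathbb Eg^2}\ge2\mathbb E[gs]-\mathbb Eg^2\ge F_t(R;\theta_0)-\varepsilon.$$

By (9), $(\tilde S,S_n)/\sqrt n$ is asymptotically jointly normal under $\theta_0$. Suppose $h_n\to h$ and $\theta=\theta_0+h_n/\sqrt n$. Local asymptotic normality and Le Cam's third lemma [18, Theorem 7.2 and Example 6.7] give
$$\hat h:=\frac{\tilde S}{\sqrt n\,\mathbb E[gs]}\ \Longrightarrow\ \mathcal N\Big(h,\frac{\mathbb Eg^2}{(\mathbb E[gs])^2}\Big).$$

Bob clips $\hat h$ to $[-c,c]$ and outputs $\theta_0+\hat h/\sqrt n$. The normalized loss is now bounded and continuous, and clipping does not increase it. Since $[-c,c]$ is compact,
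$$\limsup_n\mathcal R_n(c)\le\big(F_t(R;\theta_0)-\varepsilon\big)^{-1}.$$
Letting $\varepsilon\to0$ proves (b). ∎

The converse also covers vector parameters, because the channels $U_i$ of Lemma 1 do not depend on the target. Their uniform mixture is one test channel of cost at most $R$ that bounds the Fisher information in all directions at once.

### 5.2 Unlimited-Sample Model

**Theorem 5.** *Consider the Gaussian or the binary correlation model. For any number of samples and rounds, a $k$-bit protocol gives Bob Fisher information at most*
$$\frac{2k\ln2}{(1-\rho^2)^2}.\tag{21}$$
*Consequently, if $|\rho_0|+\delta<1$, every estimator satisfies*
$$\sup_{|\rho-\rho_0|\le\delta}\mathbb E_\rho(\hat\rho-\rho)^2\ge\left(\frac{2k\ln2}{\big(1-(|\rho_0|+\delta)^2\big)^2}+\frac{\pi^2}{\delta^2}\right)^{-1}.\tag{22}$$

*Proof.* The function (20) is concave in $R$, vanishes at zero, and has slope $2\ln2/(1-\rho^2)^2$ there.

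In the binary model the score is $(xy-\rho)/(1-\rho^2)$. So (16) gives the same linear bound,
$$F_t(R;\rho)\le\frac{2R\ln2}{(1-\rho^2)^2}.$$
Theorem 4(a) with $R=k/n$ proves (21), and (2) gives (22). ∎

When $\delta\to0$ and $k\delta^2\to\infty$, the right side of (22) is
$$(1-o(1))\,\frac{(1-\rho_0^2)^2}{2k\ln2}.$$
This matches the upper bound of [8]. Sharpness in the local asymptotic sense also follows from Theorem 4(b). Take $t=1$ and $n=\lfloor k/R\rfloor$, and then let $R\to0$ in (17) or (20).

The bound (22) remains valid for infinite sequences of samples. Each machine's marginal law does not depend on $\rho$. Its finitely many message rules, and Bob's clipped estimator, can therefore be approximated by functions of finitely many samples, uniformly in $\rho$.

## 6 Numerical Values

The table evaluates the Gaussian formulas at one bit per sample. The plug-in method reconstructs $X^n$ by Wyner–Ziv coding [19] and multiplies the result by $Y^n$. In Definition 2 it corresponds to $a=0$ and $b=Y\,\mathbb E[X\mid U,Y]$, with error $(1-\rho^2)4^{-R}$.

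| $\rho$ | Plug-in error | Optimal error (12) | Variance of $\hat\rho$ relative to centralized data |
|---|---|---|---|
| 0 | 0.2500 | 0.2500 | 1.333 |
| 0.5 | 0.1875 | 0.1324 | 1.417 |
| 0.9 | 0.0475 | 0.0075 | 1.603 |

The plug-in method is optimal for independent data, but its ratio to the optimum is unbounded as $|\rho|\to1$. The optimal scheme keeps more than $3/5$ of the Fisher information at this rate for every $\rho$.

## 7 Conclusion

We determined the rate-distortion function for a sum over dependent data held by two machines. It gives the optimal Fisher information and the local minimax risk for each rate and each number of rounds. For Gaussian features the answer is explicit, and one message is optimal at every rate. With unlimited samples, one message is optimal for both Gaussian and binary features.

Two questions remain. One is to evaluate (3) for interactive protocols on binary data at positive rates. The other is the model in which both machines report to a third party. There our converse still applies to the total rate, but our coding scheme does not.
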